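# The Worst-Case Approximation Ratio of $k$-means Clustering for Data Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual extension of $k$-means to incomplete data, known as $k$-POD, measures distances on the observed coordinates only. Its large-sample limit can differ from the true cluster centers, even when data are Missing Completely at Random (MCAR). We ask how much worse this limit can be in the complete-data $k$-means loss. If each of $p$ coordinates is observed independently with probability $q$, the worst-case ratio is exactly $q^{1-\min\{k,p\}}$. We also determine the ratio for every MCAR mechanism with equal observation rates. The exponential growth in $k$ arises because the cluster proportions may vary with the missing pattern. When all patterns must share the same proportions, the worst ratio over all dimensions becomes $k^{\max\{1,\log_2(1/q)\}}$ for fixed $q$, up to logarithmic factors. None of these results assumes that the clusters are separated.

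## 1 Introduction

The $k$-means method summarizes a distribution by $k$ centers that minimize the mean squared distance to the nearest center. When entries are missing, a standard remedy is to omit them from each distance (Chi et al., 2016; Lithio and Maitra, 2018; Wang et al., 2019). The resulting method is called $k$-POD, or missing-data-$k$-means. It uses every record, whereas complete-case analysis keeps only a fraction $q^p$ of them.

Terada and Guan (2025) decomposed its population loss over the missing patterns and showed that its minimizer need not equal the true centers. Guan (2026) proved rates and asymptotic normality around this minimizer. That paper also proved convergence to the true centers when they are well separated in every coordinate. For equal cluster sizes, the required gap is of order $\sqrt{k/q^p}$ cluster radii. Even (2026) studies label recovery in Gaussian mixtures with missing entries, using a modified criterion.

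These works do not say how good the limiting centers are for a general distribution. A biased solution could still have nearly optimal complete-data loss. We therefore study the largest possible ratio between its loss and the optimal loss. Keeping only the complete pattern in the decomposition of Terada and Guan gives the bound $q^{1-p}$. We know of no earlier bound that is free of the dimension, and of no matching lower bound.

The difficulty is that a point far from every center may be close to some center in almost every projection. The nearest theory for this effect is lossy population recovery, which estimates a distribution on binary strings from partly erased samples (Dvir et al., 2012; Moitra and Saks, 2013; Wigderson and Yehudayoff, 2016). Polyanskiy et al. (2017) showed that accuracy $\delta$ requires about $\delta^{-2\max\{1,(1-q)/q\}}$ samples. Our problem also has a transition at $q=1/2$. However, it involves squared Euclidean distances at all scales, and its exponent grows only like $\log(1/q)$.

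The contributions of this paper are as follows.

- We determine the exact worst-case ratio of missing-data-$k$-means. It depends only on how often sets of at most $k$ coordinates are observed together.
- We show that sharing the cluster proportions across patterns makes the ratio polynomial in $k$, and we determine the exponent for every $q$.
- We obtain the polynomial guarantee from a sample of polynomial size, which need not contain a complete record.

## 2 Notations and preliminaries

### 2.1 Notations

Let $k,p\ge2$ and $[p]=\{1,\dots,p\}$. A data point $x\in\mathbb R^p$ has law $\mathbb P$, and $S\subseteq[p]$ is its random set of observed coordinates. Write $\|x\|_S^2=\sum_{j\in S}x_j^2$, and let $e_j$ be the $j$-th unit vector.

For $M=(\mu_1,\dots,\mu_k)\in\mathbb R^{p\times k}$, let $d(x,M)=\min_l\|x-\mu_l\|$. For a probability vector $w$, let $\nu_{M,w}=\sum_lw_l\delta_{\mu_l}$. For probability measures $\nu,\nu'$, define
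$$W_S^2(\nu,\nu')=\min\mathbb E\|y-y'\|_S^2,\qquad \mathcal W(\nu,\nu')=\mathbb E_S\,W_S^2(\nu,\nu'),$$
where the minimum is over couplings of $y\sim\nu$ and $y'\sim\nu'$, with $S$ fixed. Thus $W=W_{[p]}$ is the quadratic Wasserstein distance. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 The loss functions and their approximation ratio

**Assumption 1.** The law $\mathbb P$ has compact support, $S$ is independent of $x$, and $q_j=\Pr(j\in S)>0$ for every $j$.

This assumption is in force throughout. Some results also use the following one.

**Assumption 2.** The events $\{j\in S\}$ are independent and have a common probability $q\in(0,1)$.

The complete-data and missing-data losses are
$$L^{**}(M)=\mathbb E\,d(x,M)^2,\qquad L(M)=\mathbb E\min_l\|x-\mu_l\|_S^2.$$
Let $M^{**}$ and $M^*$ denote their minimizers, which need not be unique. Put $\mathrm{OPT}=L^{**}(M^{**})$, and let $w^{**}$ be the proportions of the true clusters. Every loss considered below has a minimizer, because clipping the centers to a box containing the support increases no distance to the data.

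Fix $k$, $p$ and the law of $S$. The **approximation ratio** $R(\mathcal L)$ of a loss $\mathcal L$ is the smallest $R\in[1,\infty]$ such that
$$L^{**}(M)\le R\cdot\mathrm{OPT}$$
for every $\mathbb P$ and every global minimizer $M$ of $\mathcal L$.

## 3 Main results

### 3.1 The exact ratio of missing-data-$k$-means

We begin by comparing the two losses at arbitrary centers. It is convenient to allow coordinate weights $\omega_j>0$, so let
$$L_\omega(M)=\mathbb E\min_l\sum_{j\in S}\omega_j(x_j-\mu_{lj})^2,\qquad Q(I)=\Pr(I\subseteq S).$$

**Lemma 3.1.** *For every $M$, we have $a_\omega L^{**}(M)\le L_\omega(M)\le b_\omega L^{**}(M)$, where*
$$a_\omega=\min_{1\le|I|\le k}\Big\{Q(I)\min_{j\in I}\omega_j\Big\},\qquad b_\omega=\max_j\omega_jq_j.$$

The proof selects one coordinate for each center. Braverman et al. (2021) use such a selection to construct coresets, at a cost depending on the dimension. Making the selection random removes that cost.

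Define
$$\gamma_k=\min_{|I|\le k}\ \min_{j\in I}\ \Pr(I\subseteq S\mid j\in S),$$
and use the convention $1/0=\infty$.

**Theorem 3.1.** *For every MCAR mechanism,*
$$\frac1{\gamma_k}\le R(L)\le\frac{\max_jq_j}{\min_jq_j}\cdot\frac1{\gamma_k}.$$
*We have $R(L)=1/\gamma_k$ if the $q_j$ are equal or if $k\ge p$. With weights $\omega_j=1/q_j$, we always have $R(L_\omega)=1/\gamma_k$. In particular, under Assumption 2,*
$$R(L)=q^{\,1-\min\{k,p\}}.$$

When $\gamma_k>0$, the lower bound holds for every minimizer in our examples, so it does not come from unfavorable tie-breaking.

Under Assumption 2, two centers lose at most a factor $1/q$, however many noise coordinates are present. On the other hand, the ratio is infinite as soon as some set of at most $k$ coordinates is never observed together.

**Corollary 3.1.** *Under Assumption 2,*
$$\sum_lw_l^{**}\,d(\mu_l^{**},M^*)^2\le4q^{1-\min\{k,p\}}\,\mathrm{OPT}.$$

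For equal clusters of radius $b$, every true center is therefore within $2b\sqrt{k/q^{\min\{k,p\}-1}}$ of a column of $M^*$. The corresponding localization bound of Guan (2026) has limit $2b\sqrt{k/q^p}$ and assumes separation in every coordinate.

### 3.2 What changes when the cluster proportions are shared?

Ordinary $k$-means is a minimum Wasserstein distance method (Pollard, 1982). In this form,
$$L^{**}(M)=\min_wW^2(\mathbb P,\nu_{M,w}),\qquad L(M)=\mathbb E_S\min_wW_S^2(\mathbb P,\nu_{M,w}).$$
Thus $L$ fits a new vector of proportions to each pattern. Under MCAR, however, the true cluster label is independent of the pattern. Imposing this independence on the fitted label exchanges the minimum and the expectation:
$$L^{\rm sh}(M)=\min_w\mathbb E_S\,W_S^2(\mathbb P,\nu_{M,w}).$$

Under Assumption 2, using the same coupling for all $S$ gives $\mathcal W\le qW^2$. Hence $L\le L^{\rm sh}\le qL^{**}$, and Lemma 3.1 and Theorem 3.1 give $R(L^{\rm sh})\le R(L)$. We now show that the improvement is exponential.

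The first step bounds how much a sparse signed measure can cancel under projection. Let $F$ be a real function on a product $A_0\times A_1\times\dots\times A_p$ with at most $s$ nonzero values. For $T\subseteq[p]$, let $F_T$ be its marginal on the coordinates $\{0\}\cup T$. Put $N(F)=\sum_a|F(a)|^{1/2}$.

**Lemma 3.2.** *Let $T$ contain each element of $[p]$ independently with probability $t\in(0,1]$. Then*
$$\mathbb E\|F_T\|_1\ge t^{\log_2s}\,\|F\|_1,\tag{1}$$
$$\mathbb E\,N(F_T)^2\ge\min\{1,(2t)^{\log_2s}\}\,\|F\|_1.\tag{2}$$

The parity function on $\{0,1\}^p$ gives equality in (1), and also in (2) when $t\le1/2$. For binary strings, the case $t=1/2$ of (1) follows from the bounded unbiased estimator used in population recovery. Lovett and Zhang (2015) prove a related inequality for sparse functions under bit flips.

The second step transfers (2) to Euclidean space. With $C\ge1$ sufficiently large, set
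$$\alpha=\max\{1,\log_2(1/q)\},\qquad A=Cq^{-3}k^\alpha\{\log_2(2k)\}^8.$$

**Lemma 3.3.** *Under Assumption 2, any two probability measures $\nu,\nu'$ on $\mathbb R^p$, each supported on at most $k$ points, satisfy*
$$\int d(y,\operatorname{supp}\nu)^2\,d\nu'(y)\le\frac Aq\,\mathcal W(\nu,\nu').$$

The constant does not depend on the dimension, the masses or the distances between the atoms.

**Theorem 3.2.** *Under Assumption 2,*
$$c\max\Big\{\frac{(1-q)k}{\log k},\ q^2k^{\log_2(1/q)}\Big\}\le\sup_pR(L^{\rm sh})\le10A.$$
*Consequently, for each fixed $q\in(0,1)$ and $k\to\infty$,*
$$\sup_pR(L^{\rm sh})=k^{\max\{1,\ \log_2(1/q)\}+o(1)}.$$

The two lower bounds have different causes. In the first, a projection lines up other clusters between two points, so mass can travel between those points in many cheap steps. In the second, half of the vertices of a cube reproduce all its proper marginals. The theorem shows that, up to logarithmic factors, combining these effects does no more harm than the worse of the two.

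### 3.3 Finite-sample analysis

Let $(x_i,S_i)$, $i\le n$, be independent copies of $(x,S)$. Suppose that $n\ge2$, $\|x\|\le B$ and Assumption 2 holds. For the usual estimator $\widehat M_n$, Lemma 3.1 gives
$$L^{**}(\widehat M_n)\le q^{1-\min\{k,p\}}\,\mathrm{OPT}+q^{-\min\{k,p\}}\{L(\widehat M_n)-\min L\}.$$
The last difference is $O_P(n^{-1/2})$ by Guan (2026, Theorem 3.1).

The shared loss needs more care, since in high dimension a pattern may occur only once. We use a dual form of it. Let $\mathcal N$ consist of the pairs $(M,w)$ with $nw\in\mathbb Z^k$ and with centers in a fixed $B/n$-net of the ball of radius $B$. The net is chosen with at most $(3n)^p$ points. We write $\nu=\nu_{M,w}$ for such a pair.

For $\nu,\nu'\in\mathcal N$ and each $S$, Kantorovich duality provides $u,v\in[-4B^2,4B^2]^k$ such that
$$u_l+v_{l'}\le\|\mu_l-\mu'_{l'}\|_S^2,\qquad\langle w,u\rangle+\langle w',v\rangle=W_S^2(\nu,\nu').$$
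Fix such a choice, and define
$$\psi_{\nu,\nu'}(x,S)=\min_l\{\|x-\mu_l\|_S^2-u_l/2\}+\langle w,u\rangle/2.$$
This is the $k$-POD loss with an offset for each center, and it uses only observed entries. Let $\widetilde M_n$ be the centers of a minimizer over $\nu\in\mathcal N$ of
$$\max_{\nu'\in\mathcal N}\frac1n\sum_{i=1}^n\psi_{\nu,\nu'}(x_i,S_i).$$

**Corollary 3.2.** *With probability at least $1-\delta$,*
$$L^{**}(\widetilde M_n)\le CA\left\{\mathrm{OPT}+\frac{B^2}q\sqrt{\frac{kp\log n+\log(1/\delta)}n}\right\}.$$

## 4 Numerical examples

The following values of $R(L)$ are computed from Theorem 3.1 for $p\ge k$. No simulation is involved.

| Missing proportion | $k=3$ | $k=10$ | $k=20$ |
|---|---|---|---|
| 10% | 1.23 | 2.58 | 7.40 |
| 30% | 2.04 | 24.8 | 877 |
| 50% | 4 | 512 | 524288 |

The extremal distributions in the proof have very unequal masses. Exponential failure also occurs with equal, well-separated clusters.

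**Example 4.1 (dummy coding).** Let $p=k-1$, and take $k$ equally likely groups with means $0,\Delta e_1,\dots,\Delta e_{k-1}$. The last group is uniform on the two points $(\Delta\pm1)e_{k-1}$, and the others are point masses. For $\Delta\ge4$, the group means are the true centers and $\mathrm{OPT}=1/k$.

Suppose every mean has a center at distance less than $\Delta/4$. For points of the last group, that group's center is the closest one in coordinate $k-1$. This coordinate alone then gives $L\ge q/k$.

Now place the centers at the $k$ nonzero support points. The origin incurs a loss only when all coordinates are observed, so $L\le q^{k-1}\Delta^2/k$.

Hence, if $4\le\Delta<q^{1-k/2}$, every minimizer of $L$ leaves some group mean at distance at least $\Delta/4$ from all centers. For $k=20$ and $q=1/2$, this happens when the means are 500 cluster radii apart. The distance bound $2q^{1-k/2}$ from Corollary 3.1 is sharp here within a factor of 8.

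## 5 Conclusions

Missing-data-$k$-means has an approximation guarantee that requires no separation and does not deteriorate once $p\ge k$. The exact factor is exponential in the number of clusters. Requiring common cluster proportions makes it polynomial, with an exponent that starts to grow when more than half of the entries are missing.

Several questions remain. We have not optimized the logarithmic factors or the fixed powers of $q$ in Theorem 3.2, and that theorem assumes independently missing coordinates. For the unweighted loss with unequal $q_j$ and $k<p$, Theorem 3.1 leaves a gap of at most $\max_jq_j/\min_jq_j$. Finally, all results concern global minimizers, and the estimator of Section 3.3 uses exhaustive search.

## References

Braverman, V., Jiang, S. H.-C., Krauthgamer, R. and Wu, X. (2021). Coresets for clustering with missing values. *NeurIPS*.

Calinescu, G., Karloff, H. and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.

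Chi, J. T., Chi, E. C. and Baraniuk, R. G. (2016). $k$-POD: A method for $k$-means clustering of missing data. *Amer. Statist.* 70.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. *ITCS*.

Even, B. (2026). Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565.

Guan, X. (2026). Statistical properties of $k$-means clustering for data missing completely at random. arXiv:2607.01945.

Indyk, P. and Thaper, N. (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*.

Lithio, A. and Maitra, R. (2018). An efficient $k$-means-type algorithm for clustering datasets with incomplete records. *Stat. Anal. Data Min.* 11.

Lovett, S. and Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

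Morel, J.-M. and Santambrogio, F. (2007). Comparison of distances between measures. *Appl. Math. Lett.* 20.

Pollard, D. (1982). Quantization and the method of $k$-means. *IEEE Trans. Inform. Theory* 28.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Terada, Y. and Guan, X. (2025). A note on the $k$-means clustering for missing data. *Trans. Mach. Learn. Res.*

Wang, S., Li, M., Hu, N., Zhu, E., Hu, J., Liu, X. and Yin, J. (2019). K-means clustering with incomplete data. *IEEE Access* 7.

Wigderson, A. and Yehudayoff, A. (2016). Population recovery and partial identification. *Mach. Learn.* 102.

## Appendix A. Proofs

In the lower bounds we specify finite measures. Dividing by the total mass changes neither the minimizers nor the ratios.

### A.1 Proofs of Section 3.1

#### A.1.1 Proof of Lemma 3.1

Assigning $x$ to its nearest center in $\mathbb R^p$ and averaging over $S$ gives the upper bound.

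For the lower bound, fix $x$ with $d(x,M)>0$. Independently of $S$, draw $J_1,\dots,J_k$ with
$$\Pr(J_l=j)=\frac{(x_j-\mu_{lj})^2}{\|x-\mu_l\|^2}.$$
Put $z_j=\omega_j1\{j\in S\}$. For every $l$,
$$\sum_jz_j(x_j-\mu_{lj})^2=\|x-\mu_l\|^2\,\mathbb E_Jz_{J_l}\ge d(x,M)^2\,\mathbb E_J\min_{l'}z_{J_{l'}}.$$
Given $I=\{J_1,\dots,J_k\}$, the expectation of $\min_{l'}z_{J_{l'}}$ over $S$ equals $Q(I)\min_{j\in I}\omega_j$, which is at least $a_\omega$. Minimize over $l$, then average over $S$ and $x$. ∎

#### A.1.2 Proof of Theorem 3.1

*Upper bounds.* If $M$ minimizes $L_\omega$, then
$$a_\omega L^{**}(M)\le L_\omega(M)\le L_\omega(M^{**})\le b_\omega\mathrm{OPT}.$$
For $\omega_j=1/q_j$, we have $a_\omega=\gamma_k$ and $b_\omega=1$. For $\omega_j=1$, we have $b_\omega=\max_jq_j$ and $a_\omega\ge\gamma_k\min_jq_j$. If also $k\ge p$, then $a_\omega=Q([p])=\gamma_k\max_jq_j$.

*Lower bounds.* Fix $I$ with $2\le|I|\le k$, distinct $i,j\in I$, and $\epsilon\in(0,1/2)$. Choose
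$$b>\frac{\omega_iQ(I)}{(1-\epsilon)^2\omega_jq_j}.$$
Consider the measure with the following atoms:

- mass 1 at the origin;
- mass $H$ at each of $k-1$ heavy points, namely $e_h$ for $h\in I\setminus\{j\}$ and $me_i$ for $2\le m\le k-|I|+1$;
- mass $b\epsilon^2/4$ at the outlier $(2/\epsilon)e_j$.

Centers at the origin and the heavy points show that $\mathrm{OPT}\le b$.

Let $M^0$ consist of the heavy points and the outlier. If a coordinate in $I$ is missing, some column of $M^0$ agrees with the origin on $S$. Therefore $L_\omega(M^0)\le\omega_iQ(I)$, whereas $L^{**}(M^0)=1$.

If $\gamma_k=0$, choose $I$ with $Q(I)=0$. Then $M^0$ is a minimizer and $b$ can be arbitrarily small, so the ratio is infinite.

Otherwise $a_\omega>0$. Take $H>\omega_i/(a_\omega\epsilon^2)$, and let $M$ be any minimizer. Lemma 3.1 gives $L^{**}(M)\le\omega_i/a_\omega$. Hence each heavy point has a center within distance $\epsilon$, which accounts for $k-1$ distinct centers.

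The remaining center has $j$-th coordinate greater than 2. If it did not, the outlier alone would contribute at least $\omega_jq_j(1-\epsilon)^2b>L_\omega(M^0)$. All centers thus have norm at least $1-\epsilon$, so $L^{**}(M)\ge(1-\epsilon)^2$.

Let $b$ decrease to its lower limit and then let $\epsilon\to0$. We obtain
$$R(L_\omega)\ge\frac{\omega_jq_j}{\omega_iQ(I)}.$$
This is $q_j/Q(I)$ for unit weights and $q_i/Q(I)$ for inverse-probability weights. In both cases its maximum over $I,i,j$ is $1/\gamma_k$. ∎

#### A.1.3 Proof of Corollary 3.1

If $x$ belongs to true cluster $l$, then
$$d(\mu_l^{**},M^*)^2\le2\|x-\mu_l^{**}\|^2+2d(x,M^*)^2.$$
Take expectations and apply Theorem 3.1. ∎

### A.2 Proofs of Section 3.2

#### A.2.1 Proof of Lemma 3.2

For a finitely supported nonnegative vector $X=(X_a)$, put $\Sigma=\sum_aX_a$ and $m=\max_aX_a$. Let $t\in[1/2,1]$ and $\theta=\log_2(2t)\in[0,1]$. We claim that
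$$\|X\|_{1/\theta}\le t\Sigma+(1-t)(2m-\Sigma)_+,\tag{A.1}$$
$$\|X\|_2^2\le t\Sigma^2+(1-t)(2m-\Sigma)_+^2.\tag{A.2}$$

If $2m\le\Sigma$, these follow from $\|X\|_{1/\theta}\le m^{1-\theta}\Sigma^\theta\le t\Sigma$ and $\|X\|_2^2\le m\Sigma\le\Sigma^2/2$.

If $2m>\Sigma$, then
$$\|X\|_{1/\theta}\le\|(m,\Sigma-m)\|_{1/\theta}\le(2m-\Sigma)+2^\theta(\Sigma-m),$$
which is (A.1). Also,
$$\|X\|_2^2\le m^2+(\Sigma-m)^2=\tfrac12\Sigma^2+\tfrac12(2m-\Sigma)^2.$$
This implies (A.2), because $2m-\Sigma\le\Sigma$ and $t\ge1/2$.

For $t\ge1/2$, we now prove by induction on $p$ that
$$\mathbb E\|F_T\|_1\ge\|F\|_{1/\theta},\qquad\mathbb E\,N(F_T)^2\ge\|F\|_1.\tag{A.3}$$
Both statements are clear for $p=0$. Let $F^a$, $a\in A_p$, be the slices of $F$ in its last coordinate, and put $T'=T\setminus\{p\}$. If $p\in T$, then $F_T$ consists of the functions $F^a_{T'}$ on disjoint sets. Otherwise it is their sum.

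For the first statement, take $X_a=\mathbb E\|F^a_{T'}\|_1$. By the triangle inequality, $\mathbb E\|F_T\|_1$ is at least the right side of (A.1). The induction hypothesis gives $\|X\|_{1/\theta}\ge\|F\|_{1/\theta}$.

For the second statement, condition on $T'$ and take $X_a=N(F^a_{T'})$. Since $N$ is even and subadditive, the conditional mean of $N(F_T)^2$ is at least the right side of (A.2). Hence
$$\mathbb E\,N(F_T)^2\ge\sum_a\mathbb E\,N(F^a_{T'})^2\ge\|F\|_1.$$
This proves (A.3).

Hölder's inequality gives $\|F\|_{1/\theta}\ge s^{\theta-1}\|F\|_1=t^{\log_2s}\|F\|_1$. Thus (1) and (2) hold for $t\ge1/2$.

Any $t<1/2$ is a product of numbers in $[1/2,1]$, so $T$ is distributed as an intersection of independent sets with those rates. Marginalization does not increase the number of nonzero values, and (1) follows by iteration. For (2), write $T=T_1\cap T_2$ with rates $2t$ and $1/2$. Apply the second statement of (A.3) to $F_{T_1}$, and then apply (1) to $T_1$. ∎

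#### A.2.2 Proof of Lemma 3.3

We round the atoms at each scale, apply (2), and integrate over the scales. Multiscale rounding is standard for transport distances (Indyk and Thaper, 2003). The square roots of masses are suggested by branched transport; see Morel and Santambrogio (2007).

Let $V$ be the disjoint union of the two supports, so that $|V|\le s:=2k$. Set
$$\Lambda=\log_2s\ge2,\quad\eta=q/\Lambda,\quad h=8\Lambda/\eta,\quad\beta=3h,\quad K=8\beta s\Lambda.$$
Write $S=S'\cup T$, where $S'$ and $T$ are independent random sets with rates $\eta$ and $t=(q-\eta)/(1-\eta)$. Since $t\ge q(1-1/\Lambda)$ and $(1-1/\Lambda)^{-\Lambda}\le4$, inequality (2) gives
$$\|F\|_1\le4s^{\alpha-1}\,\mathbb E_TN(F_T)^2\tag{A.4}$$
for every $F$ with at most $s$ nonzero values. Fix a scale $\tau>0$.

*Step 1: the set $S'$ detects differences spread over many coordinates.* Let $\mathcal A$ be the event that all $v,v'\in V$ with $\|v-v'\|_{S'}\le\tau$ satisfy
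$$\sum_{j=1}^p\min\{(v_j-v_j')^2/\tau^2,1\}\le h.\tag{A.5}$$
Suppose a pair violates (A.5), and call its summands $y_j$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
$$\Pr(\|v-v'\|_{S'}\le\tau)\le e\,\mathbb E\exp\Big(-\sum_{j\in S'}y_j\Big)\le e^{1-\eta h/2}=e^{1-4\Lambda}.$$
There are at most $4^\Lambda/2$ pairs, so $\Pr(\mathcal A)\ge3/4$.

*Step 2: rounding.* Fix $S'$ for which $\mathcal A$ holds. We first use the random partition of Calinescu et al. (2005). Draw a uniform random ordering of $V$ and an independent radius $\rho$, uniform on $[\tau/4,\tau/2]$. Let $o(v)$ be the first point in the ordering with $\|v-o(v)\|_{S'}\le\rho$.

Independently, draw $U$ uniformly from $[2,3]$. Cut the real line into half-open intervals at the thresholds $\pm(U+i)\tau$, $i=0,1,\dots$. Let $a_0(v)=o(v)$, and for $j\in[p]$ let $a_j(v)$ be the interval containing $v_j-o(v)_j$. These choices do not involve $T$.

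Suppose $v$ and $v'$ have the same label $a=(a_0,\dots,a_p)$. Then (A.5) applies, and $|v_j-v'_j|\le6\tau$ for every $j$. Hence $\|v-v'\|^2\le36h\tau^2$.

Let $F$ be the image of $\nu'-\nu$ under $a$, and write $D(y)=d(y,\operatorname{supp}\nu)$. An atom of $\nu'$ with $D^2>36h\tau^2$ shares its label with no atom of $\nu$. Therefore
$$\nu'(D^2>36h\tau^2)\le\|F\|_1.\tag{A.6}$$

*Step 3: distance to the cuts.* Let $g(v)$ be the minimum of the following three quantities:

- $\tau$;
- the least $\|v-v'\|_{S'}$ over $v'$ with $o(v')\ne o(v)$;
- the least distance from a coordinate of $v-o(v)$ to a threshold.

We claim that, over the rounding,
$$\Pr(g(v)\le\delta)\le\beta\delta/\tau\qquad(\delta>0).\tag{A.7}$$
We may assume $\delta<\tau$. Let $z$ be the first point in the ordering with $\|v-z\|_{S'}\le\rho+\delta$. If this distance is at most $\rho-\delta$, every $v'$ within $S'$-distance $\delta$ of $v$ has $o(v')=z$.

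Otherwise, $\rho$ is within $\delta$ of $\|v-z\|_{S'}$, and $z$ precedes all other points at least as close to $v$. For the $i$-th closest point, this has probability at most $8\delta/(i\tau)$. Summing over $i\le s$ gives at most $16\Lambda\delta/\tau$.

By (A.5), at most $h$ coordinates of $v-o(v)$ exceed $\tau$ in absolute value. Each of them lies within $\delta$ of a threshold with probability at most $2\delta/\tau$. The remaining coordinates are at least $\tau$ from every threshold. Since $16\Lambda+2h\le\beta$, this proves (A.7).

Put $Y_v=\tau/(\beta g(v))$. Then $\Pr(Y_v\ge y)\le1/y$, so
$$\Pr(\max_vY_v>4s)\le\tfrac14,\qquad\mathbb E\min\{Y_v,4s\}\le1+\ln(4s)\le2\Lambda.$$
By Markov's inequality, $\sum_vY_v\le8s\Lambda$ with probability at least $1/2$. Averaging over $S'$, the event
$$\mathcal B=\mathcal A\cap\Big\{\sum_v\frac1{g(v)}\le\frac K\tau\Big\}$$
has probability at least $3/8>1/3$. It is independent of $T$.

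*Step 4: comparison with transport.* For each $S$, fix an optimal coupling for $W_S^2(\nu,\nu')$ that is an extreme point of the transportation polytope. Its support is a forest on $V$, since a cycle would allow an alternating perturbation of either sign. For an edge $e=\{v,v'\}$, let $m_e$ be its mass and let $\ell_e=\|v-v'\|_S$. Then
$$W_S^2(\nu,\nu')=\sum_em_e\ell_e^2.$$

Call $e$ *cut* if its endpoints have different labels in some coordinate of $\{0\}\cup T$. Since $S=S'\cup T$, a cut edge satisfies $\ell_e\ge\max\{g(v),g(v')\}$.

The edges of a forest can be assigned injectively to endpoints. On $\mathcal B$ we therefore have $\sum_{e\text{ cut}}1/\ell_e\le K/\tau$. Edges that are not cut cancel in $F_T$. Subadditivity of $N$ and the Cauchy–Schwarz inequality now give, on $\mathcal B$,
$$N(F_T)^2\le4\Big(\sum_{e\text{ cut}}\sqrt{m_e}\Big)^2\le\frac{4K}\tau\sum_{e\text{ cut}}m_e\ell_e.\tag{A.8}$$

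The coupling does not depend on the rounding. Also, $g\ge\tau/K$ on $\mathcal B$. Hence (A.7) gives
$$\Pr(\mathcal B,\ e\text{ cut}\mid S',T)\le\min\{1,\beta\ell_e/\tau\}\,1\{\tau\le K\ell_e\}.$$
Multiply (A.6) by $1_{\mathcal B}$, take expectations, and apply (A.4) and (A.8). This yields
$$\tau\,\nu'(D^2>36h\tau^2)\le48Ks^{\alpha-1}\,\mathbb E_S\sum_em_e\ell_e\min\{1,\beta\ell_e/\tau\}\,1\{\tau\le K\ell_e\}.$$

*Step 5: integration over scales.* Integrate the last inequality over $\tau>0$. The left side becomes $(72h)^{-1}\int D^2\,d\nu'$. On the right side, use
$$\int_0^{K\ell}\min\{1,\beta\ell/\tau\}\,d\tau=\beta\ell\{1+\ln(8s\Lambda)\}\le3\beta\Lambda\ell.$$
It follows that
$$\int D^2\,d\nu'\le ChK\beta\Lambda s^{\alpha-1}\,\mathcal W(\nu,\nu')\le Cq^{-3}\Lambda^8s^\alpha\,\mathcal W(\nu,\nu').$$
Finally, $s^\alpha=2^\alpha k^\alpha\le2k^\alpha/q$. ∎

#### A.2.3 Proof of Theorem 3.2

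*Upper bound.* For any $\nu'$ supported on at most $k$ points, the triangle inequality and Lemma 3.3 give
$$L^{**}(M)\le2W^2(\mathbb P,\nu')+\frac{2A}q\,\mathcal W(\nu_{M,w},\nu').\tag{A.9}$$
Let $(M,w)$ minimize the shared loss, and take $\nu'=\nu_{M^{**},w^{**}}$. Then $W^2(\mathbb P,\nu')=\mathrm{OPT}$, and
$$\mathcal W(\nu_{M,w},\nu')\le2\mathcal W(\mathbb P,\nu_{M,w})+2\mathcal W(\mathbb P,\nu')\le4q\,\mathrm{OPT}.$$
Thus $L^{**}(M)\le(2+8A)\mathrm{OPT}\le10A\cdot\mathrm{OPT}$.

*First lower bound.* Put
$$J=\lceil\log k/\log(1/q)\rceil,\qquad m=1+\lfloor(k-2)/J\rfloor,\qquad b=5(1/m+q^J).$$
Use coordinates $0,1,\dots,J$. Place mass 1 at the origin and mass $b/16$ at $4e_0$. Place mass $m^2$ at each of $k-1$ heavy points. These are $e_0$, the points
$$(i/m)e_0+e_j\qquad(1\le i<m,\ 1\le j\le J),$$
and as many of $-e_0,-2e_0,\dots$ as are needed. Centers at the origin and the heavy points give $\mathrm{OPT}\le b$.

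Moving the mass at the origin to $e_0$ produces a measure with $k$ atoms. If $0\notin S$, its transport cost is zero. If $0\in S$ and some $j\ge1$ is missing, one unit of mass can pass along the $j$-th chain in $m$ steps of length $1/m$, at total cost $1/m$. In the remaining case the cost is at most 1. Therefore
$$\min L^{\rm sh}\le q(1/m+q^J)=qb/5.$$

Every minimizer has a center whose coordinate 0 exceeds 2. Otherwise the atom at $4e_0$ would give $L^{\rm sh}\ge L\ge qb/4$.

Consider the open ball of radius $1/2$ around the origin and the open balls of radius $1/(2m)$ around the heavy points. These $k$ balls are disjoint, and none contains the center just found. One of them therefore contains no center, which gives $L^{**}\ge1/4$.

Since $m\ge k/(2J)$ and $q^J\le1/k$, the ratio is at least
$$\frac1{4b}\ge\frac k{60J}\ge\frac{c(1-q)k}{\log k}.$$

*Second lower bound.* Put $d=\lfloor\log_2k\rfloor$, $m=2^d$ and $b=8q^{d-1}$. Place mass 1 at each vertex of $\{0,1\}^d$, appending a zero coordinate if $d=1$. For $1\le i\le k-m/2$, place mass $b\,16^{-i}$ at $z_i=4^ie_1$. Centers at the vertices and at $k-m$ of the $z_i$ give $\mathrm{OPT}\le mb/2$.

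Move the mass of each vertex of odd parity to its neighbor in the first coordinate. The resulting measure has $k$ atoms. It has the same marginal as the original whenever one of the $d$ cube coordinates is missing. Hence $\min L^{\rm sh}\le q^dm/2$.

Fix a minimizer. Call $z_i$ *covered* if some center has first coordinate in $(4^i/2,\ 3\cdot4^i/2)$. These intervals are disjoint and lie above 2. Each uncovered $z_i$ contributes at least $qb/4=2q^d$ to $L$, so at most $m/4$ of them are uncovered.

At least $k-3m/4$ centers thus have first coordinate above 2, and at most $3m/4$ centers remain. At least $m/4$ vertices are then at distance $1/2$ or more from every center, so $L^{**}\ge m/16$. The ratio is at least
$$\frac1{8b}=\frac{q^{1-d}}{64}\ge\frac{q^2k^{\log_2(1/q)}}{64}.\qquad∎$$

### A.3 Proof of Corollary 3.2

For all $\nu,\nu'\in\mathcal N$, we claim that
$$\tfrac12\mathcal W(\nu,\nu')-\mathcal W(\mathbb P,\nu')\le\mathbb E\,\psi_{\nu,\nu'}\le\mathcal W(\mathbb P,\nu).\tag{A.10}$$
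For the upper bound, fix $S$ and couple $x$ optimally with a label $l\sim w$. Evaluate the minimum in $\psi$ at this label. The offsets cancel in expectation.

For the lower bound, couple $x$ optimally with $l'\sim w'$. For every $l$,
$$\|x-\mu_l\|_S^2\ge\tfrac12\|\mu_l-\mu'_{l'}\|_S^2-\|x-\mu'_{l'}\|_S^2\ge\tfrac12(u_l+v_{l'})-\|x-\mu'_{l'}\|_S^2.$$
Substituting into $\psi$ and taking expectations proves (A.10).

We have $|\psi|\le8B^2$ and $\log|\mathcal N|\le Ckp\log n$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical means of the $\psi_{\nu,\nu'}$ are within
$$\epsilon=CB^2\sqrt{\{kp\log n+\log(1/\delta)\}/n}$$
of their expectations. On this event, the selected measure $\widetilde\nu$ satisfies, for every $\nu'\in\mathcal N$,
$$\tfrac12\mathcal W(\widetilde\nu,\nu')-\mathcal W(\mathbb P,\nu')\le\mathcal W(\mathbb P,\nu')+2\epsilon.$$
Consequently, $\mathcal W(\widetilde\nu,\nu')\le4qW^2(\mathbb P,\nu')+4\epsilon$.

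The true centers can be taken in the ball of radius $B$. Rounding them moves each by at most $B/n$, and rounding the true proportions moves mass at most $k/n$. Thus some $\nu'\in\mathcal N$ has
$$W^2(\mathbb P,\nu')\le2\,\mathrm{OPT}+10B^2k/n.$$
Substitution into (A.9) proves the claim when $k\le n$. When $k>n$, the claim follows from $L^{**}(\widetilde M_n)\le4B^2$. ∎
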